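# The Finite-Rank Quasi-Instrumental Variable Model: Thresholds for Generic Identification without the Exclusion Restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when an exogenous instrument that violates the exclusion restriction determines what a valid instrument would have shown. The treatment is binary and the hidden confounder has arbitrary dimension and distribution. Suppose that, as functions of the instrument, the latent propensity scores span at most $r\ge2$ dimensions and the latent outcome regressions at most $k\ge2$. Neither span is known. For a sufficiently informative outcome, we find the exact number of instrument levels at which the treatment pathway and the direct pathway can generically be separated up to finitely many alternatives. It is $3k$ when $r=2$ and $(r+1)(k+1)-2$ when $r\ge3$. One further level gives uniqueness. Natural direct and indirect effects are then identified despite hidden confounding, and the usual Wald ratio results for treatment effects hold without exclusion. With a continuous instrument, the direct effect may instead be an arbitrary smooth function of an unknown index of lower dimension than the instrument. We find the exact number of outcome features needed to recover the level sets of that index generically. For discrete instruments satisfying three observable rank conditions, we give a closed-form identifying formula and an estimator that is semiparametric efficient under standard rate conditions.

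## 1 Introduction

An instrumental variable (IV) is informative about a confounded treatment because any change it produces in the outcome can be attributed to the treatment. This is the exclusion restriction. A further condition determines which causal effect the Wald ratio measures. Monotonicity gives the complier effect (Imbens & Angrist, 1994), and an additive treatment model gives the population effect (Wang & Tchetgen Tchetgen, 2018). A multiplicative treatment model gives the average effect on the treated, or ATT (Hernán & Robins, 2006; Liu et al., 2025).

Methods that dispense with exclusion replace it in several ways. Some require enough valid candidates (Kang et al., 2016) or direct effects unrelated to instrument strength (Kolesár et al., 2015). Others use heteroscedasticity and restrict effect modification by the confounder (Lewbel, 2012; Sun, Cui & Tchetgen Tchetgen, 2022). Others specify how the instrument enters the outcome regression (Pan et al., 2024; Chen & Cui, 2026), or report bounds (Diegert, Masten & Poirier, 2026).

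Our starting point is the multiplicative quasi-instrumental variable (MQIV) model of Liu, Park, Richardson and Tchetgen Tchetgen (2026). Under multiplicative selection, the confounder has the same distribution among the treated at every instrument level. The direct effect can therefore be read from the treated and subtracted from the reduced form, provided that it interacts with neither the treatment nor the confounder. This shows that structure in treatment selection can substitute for exclusion. It leaves open whether the substitution is peculiar to these two assumptions, and the authors ask about binary, count and survival outcomes and about spatial instruments.

In this paper we show that the substitution extends to selection mechanisms of any finite rank, and we determine how much data variation it requires. The form of the mechanism need not be known. The direct effect may interact with both the treatment and the confounder.

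For a direct effect of finite rank, Theorem 1 gives the threshold on the number of instrument levels for generic identification. Theorem 2 gives an explicit formula under observable rank conditions, which hold generically with fewer than twice as many levels. Theorem 3 removes the rank restriction on the direct effect when a continuous instrument acts directly through an unknown index of lower dimension. Theorem 4 provides efficient inference in the discrete setting of Theorem 2. Proofs are in the Supplementary Material.

## 2 Framework and Identification

### 2.1 Causal Structure and Notation

We observe an outcome $Y$, a treatment $A\in\{0,1\}$, a quasi-instrument $Z\in\mathcal Z$ and covariates $X$. Until Section 3 we work within a stratum of $X$. Let $U$ denote the hidden confounders, and let $A^z$ and $Y^{a,z}$ be the potential treatments and outcomes. We assume consistency, that $Z$ has full support on $\mathcal Z$, and that $p(z)=\Pr(A=1\mid Z=z)$ is not constant.

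**Assumption 1 (Independence).** $Z$ is independent of $(U,\{A^z\},\{Y^{a,z}\})$.

**Assumption 2 (Latent Exchangeability).** $\{A^z\}$ and $\{Y^{a,z}\}$ are independent given $U$.

Fix integrable outcome features $h=(h_1,\dots,h_m)$ with $1,h_1,\dots,h_m$ linearly independent, and put
$$H=\big(A,\;Ah(Y),\;(1-A)h(Y)\big),\qquad P(z)=E(H\mid Z=z)\in\mathbb R^{2m+1}.$$
The choice $h(y)=y$ uses only means. If $Y$ has $m+1$ categories and $h$ lists $m$ of their indicators, $P$ is the entire law of $(A,Y)$ given $Z$.

Write $g(z,U)=\Pr(A^z=1\mid U)$ and $\eta_a(z,U)=E\{h(Y^{a,z})\mid U\}$. Our target is
$$
\begin{aligned}
Q(z,z')&=E\big(A^z,\;A^zh(Y^{1,z'}),\;(1-A^z)h(Y^{0,z'})\big)\\
&=E\big(g(z,U),\;g(z,U)\eta_1(z',U),\;\{1-g(z,U)\}\eta_0(z',U)\big).
\end{aligned}\tag{1}
$$
The data reveal only the diagonal, $Q(z,z)=P(z)$. For fixed $z'$, the function $z\mapsto Q(z,z')$ is what we would observe if the instrument moved the treatment while its direct pathway stayed at $z'$. It is the observed regression of a valid instrument.

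The sum of two components of $Q$ is $\mu(z,z')=E\,h_1(Y^{A^z,z'})$. Its contrasts are the natural direct and indirect effects of $Z$ with mediator $A$. Assumptions 1 and 2 alone do not identify them, because $U$ confounds the mediator and the outcome (Shpitser, 2013).

The *identified set* of a quantity is the set of its values over all causal models that satisfy the stated assumptions and have the given $P$. Competing models are not required to be generic.

### 2.2 Finite Rank and Data-Generating Mechanisms

**Assumption 3 (Selection Rank $r$).** Almost surely, $z\mapsto g(z,U)$ lies in a fixed, unknown linear space $V$ of dimension at most $r$ that contains the constants.

**Assumption 4 (Direct-Effect Rank $k$).** Almost surely, every component of $z\mapsto\eta_a(z,U)$, $a=0,1$, lies in a fixed, unknown linear space $\Lambda$ of dimension at most $k$ that contains the constants.

If $Z$ has $L$ levels, every model satisfies these assumptions for some $r,k\le L$. The pair $(r,k)$ thus grades all quasi-IV models by complexity. Exclusion is the case $k=1$.

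*Hidden gates.* Suppose $Z$ sets the distributions of two hidden gates with $r$ and $k$ states, whose noises are independent of each other and of $U$. Treatment is any function of $U$ and the first gate. The outcome is any function of $U$, $A$ and the second gate. Both assumptions then hold. The AND-gate mechanism of Liu et al. (2026) is a special case with $r=2$.

*Heterogeneous loadings.* The case $r=k=2$ is
$$g(z,U)=g_0(U)+p(z)g_1(U),\qquad \eta_a(z,U)=b_0(a,U)+t(z)b_1(a,U),$$
with all functions unknown. It includes multiplicative and additive selection. The direct effect may vary in size and sign with both $a$ and $U$.

Since $p\in V$, we may choose spanning functions $1,s_1=p,s_2,\dots,s_{r-1}$ of $V$ and $1,t_1,\dots,t_{k-1}$ of $\Lambda$. By (1),
$$Q(z,z')=F\{s(z),t(z')\},\qquad F(s,t)=\big(s_1,f(s,t)\big),\tag{2}$$
where $f$ has $2m$ components and is *biaffine*, meaning affine in each of $s$ and $t$. Put $\xi_z=(s(z),t(z))$ and $\xi=(\xi_z)_z$. We call $(\xi,f)$ *coordinates* of the model.

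For finite $\mathcal Z$, "almost every" refers to Lebesgue measure on the coordinates. Coordinates are *interior* if they and all nearby coordinates come from causal models. Lemma 1 shows that interior coordinates exist.

We call $f$ *complete* if $1$, $s_1$ and the components of $f$ span the $rk$-dimensional space of biaffine functions. Almost every $f$ is complete when $2m\ge rk-2$. For $L\ge rk$ and almost every $\xi$, completeness says that the observed matrix with rows $(1,P(z))$ has rank $rk$. When $r=k=2$, a binary outcome or a single mean can suffice.

### 2.3 Comparison with Related IV Models

**The MQIV model.** With multiplicative selection and a stable additive direct effect $t(z)$, there are constants $c_0,c_1,c_2$ such that
$$E(AY\mid Z=z)=p(z)\{c_1+t(z)\},\qquad E(Y\mid Z=z)=c_0+c_2p(z)+t(z).$$
This is a complete model with $r=k=2$. Its special form permits identification from two levels. We show that six generic levels recover $Q$ in every complete model with $r=k=2$, without that special form.

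**Specified direct effects.** Chen and Cui (2026) place the regression of the untreated outcome on $Z$ in a subspace supplied by the analyst. Pan et al. (2024) use linear outcome regressions and a nonlinear propensity score. Here both $V$ and $\Lambda$ are learned from the data.

**Confounded mediation.** Holding one pathway of an exposure fixed while moving another follows Robins and Richardson (2010). Fulcher, Shi and Tchetgen Tchetgen (2019) identify natural indirect effects under hidden confounding through heteroscedasticity and no-interaction conditions. We allow those interactions and require a richer exposure.

**Generic identification.** We use this notion as Allman, Matias and Rhodes (2009) do. The one-level gap in Theorem 1 resembles the Ledermann bound in factor analysis (Bekker & ten Berge, 1997). Geometrically, our problem is constrained interpolation by a Segre variety. Landesman (2016) studies unconstrained interpolation for a class of varieties that includes the case $r=2$. The division of function spaces in Theorem 2 is a known device in computational algebraic geometry (Khuri-Makdisi, 2004). The polynomial perturbations in Theorem 3 follow Sauer, Yorke and Casdagli (1991).

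### 2.4 The Identification Results

For $r,k\ge2$ define
$$L^*=\begin{cases}3k,&r=2,\\ (r+1)(k+1)-2,&r\ge3.\end{cases}$$

**Theorem 1.** *Suppose Assumptions 1–4 hold with $r,k\ge2$, and $Z$ has $L\ge2$ levels.*

*(a) If $L<L^*$, then for almost all interior coordinates and every $z\ne z'$, the identified set of $\mu(z,z')$ contains a nondegenerate interval. This holds for every $m$.*

*(b) If $L\ge L^*$, then for almost every $\xi$ and every complete $f$, the identified set of $Q$ is finite.*

*(c) If $L\ge\min\{L^*+1,\,(2r-1)k\}$, then for almost every $\xi$ and every complete $f$, $Q$ is point identified.*

When $r=2$, therefore, $3k$ levels are necessary and sufficient for generic point identification of complete models. The threshold does not depend on the dimension or cardinality of $U$.

Some exceptional set is unavoidable. For instance, a direct effect that is affine in $p(z)$ can mimic an effect of treatment.

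To obtain a formula, consider the MQIV correction $E(Y\mid A=1,Z=z)$. Both this function and its product with $p$ are linear combinations of observed regressions. That property characterizes the direct pathway well beyond the MQIV model. Let $W$ be the span of the constant function and the components of $P$, and define
$$\Lambda^*=\{w\in W:pw\in W\},\qquad V^*=\{w\in W:w\Lambda^*\subseteq W\}.$$

**Theorem 2.** *Suppose Assumptions 1–4 hold with $r\ge2$ and $k\ge1$.*

*(a) For arbitrary $\mathcal Z$, suppose that*
$$\dim W=rk,\qquad\dim\Lambda^*=k,\qquad\dim V^*=r.\tag{3}$$
*Then $V=V^*$ and $\Lambda=\Lambda^*$. For any bases $(v_i)$ and $(\lambda_j)$ of these spaces, there are unique vectors $c_{ij}$ with $P=\sum_{i,j}v_i\lambda_jc_{ij}$, and*
$$Q(z,z')=\sum_{i,j}v_i(z)\lambda_j(z')\,c_{ij}.\tag{4}$$

*(b) If $Z$ has $L\ge(2r-1)k$ levels, then (3) holds for almost every $\xi$ and every complete $f$.*

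Condition (3) concerns observable quantities, and the construction never uses $r$ or $k$. Among models that satisfy (3) with their own ranks, the ranks are therefore identified too. The same formula serves for valid and invalid instruments.

A direct effect inside a nonlinear link usually has infinite rank. For a continuous instrument we replace Assumption 4 by the following.

**Assumption 5 (Hidden Index).** $\mathcal Z$ is open in $\mathbb R^q$. The functions $\eta_a(z,U)$ depend on $z$ only through an unknown smooth submersion $t:\mathcal Z\to\mathbb R^d$, where $1\le d<q$.

The dependence on $(t,a,U)$ has no specified form. For example, $Z$ may be a location and $t(Z)$ an unmeasured local exposure in a logistic, Poisson or proportional hazards model. If $d=q$ were allowed, the assumption would be vacuous.

Representation (2) still holds, with $f$ affine in $s$ only. We consider models in which $s$, $t$ and $f$ are $C^\infty$. A *leaf* is a connected component of a level set of $t$. For $z,z'$ on one leaf, $Q(z,z')=P(z)$, so $Z$ acts as a valid instrument along each leaf.

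Put $J=q+(d+1)r$. A *perturbation* of $(s,t,f)$ replaces $s_1(z)$ by $s_1(z)+\alpha(z)$ and $f(s,t)$ by $f(s,t)+\beta(t)$, where $\alpha$ and $\beta$ are polynomial maps of degree at most $J$.

**Theorem 3.** *Consider smooth models satisfying Assumptions 1–3 and 5, with $r\ge2$.*

*(a) Suppose $2m\ge r+d-1$. For every smooth $(s,t,f)$ and almost every perturbation, the leaves are identified at any model with the perturbed coordinates.*

*(b) Suppose $2m<r+d-1$. There is a triple $(s,t,f)$ on a ball such that every sufficiently small perturbation comes from a causal model whose leaves are not identified.*

*(c) Suppose $d=1$ and the vectors $(1,P(z))$ span more than $r^2$ dimensions on every nonempty open subset of $\mathcal Z$. Then the leaves are identified.*

With rank-two selection and a scalar index, a bivariate instrument and a binary outcome thus suffice generically.

We now return to the effect of treatment. Take $h_1(y)=y$, choose levels with $p(z_1)\ne p(z_0)$, and define
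$$\delta(z)=\frac{\mu(z_1,z)-\mu(z_0,z)}{p(z_1)-p(z_0)}.$$
This ratio is identified under Theorem 1(c) or 2(a). It is also identified when $z_0,z_1,z$ lie on one identified leaf.

**Corollary 1.** *Under Assumptions 1 and 2, $\delta(z)=0$ if $E(Y^{1,z}-Y^{0,z}\mid U)=0$. Moreover:*

1. *If $g(z,U)=g_Z(z)g_U(U)$, then $\delta(z)=E(Y^{1,z}-Y^{0,z}\mid A=1,Z=z)$, and the ATT is $E\{\delta(Z)\mid A=1\}$.*
2. *If $g(z,U)=g_Z(z)+g_U(U)$, then $\delta(z)=E(Y^{1,z}-Y^{0,z})$.*
3. *If $A^{z_1}\ge A^{z_0}$, then $\delta(z)=E(Y^{1,z}-Y^{0,z}\mid A^{z_1}>A^{z_0})$.*

These are the conditions that a valid instrument also needs. They can restrict $f$ to a null set, so it matters that Theorems 1(c) and 2(b) hold for every complete $f$ and that Theorem 3(c) involves no genericity.

## 3 A Semiparametric Efficient Estimator

### 3.1 The Influence Function and the Estimator

Let $Z$ have $L\ge(2r-1)k$ levels and restore the covariates. Write
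$$P_z(X)=E(H\mid Z=z,X),\quad \Sigma_z(X)=\operatorname{Var}(H\mid Z=z,X),\quad \pi_z(X)=\Pr(Z=z\mid X),$$
and stack the $P_z(X)$ into $P(X)$. Let $\mathcal R$ be the set of arrays $(F(\xi_z))_z$, with $f$ biaffine, that satisfy (3). Supplement B shows that $\mathcal R$ is a smooth manifold on which (4) is smooth. The statistical model $\mathcal M$ requires only that $P(X)\in\mathcal R$ almost surely, so $V$ and $\Lambda$ may vary with $X$.

We estimate $\psi=E[\Psi_Z\{P(X)\}]$ for given smooth functions $\Psi_z$. Natural effects and the population effect have this form. The ATT is a ratio of two such parameters, with $\Psi_z=p(z)\delta(z)$ and $\Psi_z=p(z)$.

At $P(X)$, let the columns of $T$ be a basis of the tangent space of $\mathcal R$, and let $\nu$ be the gradient of $\sum_z\pi_z(X)\Psi_z$ on $\mathcal R$. Let $\Omega$ be block diagonal with blocks $\Sigma_z/\pi_z$. Define
$$b=\Omega^{-1}T(T^\top\Omega^{-1}T)^{-1}T^\top\nu,\qquad
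\varphi=\Psi_Z\{P(X)\}+\frac{b_Z(X)^\top\{H-P_Z(X)\}}{\pi_Z(X)}.$$
Given $N$ independent observations, $\hat\psi$ is the sample mean of $\hat\varphi$, with $(P,\pi,\Sigma)$ estimated by cross-fitting over a fixed number of equal folds (Chernozhukov et al., 2018).

### 3.2 Asymptotic Theory

**Assumption 6 (Boundedness).** The features $h$ are bounded. Both $P(X)$ and $\hat P(X)$ lie in a fixed compact set $\mathcal K\subset\mathcal R$, near which each $\Psi_z$ is smooth. The probabilities $\pi_z,\hat\pi_z$ and the eigenvalues of $\Sigma_z,\hat\Sigma_z$ are bounded away from zero and infinity.

**Assumption 7 (Rates).** In $L^2$ norm, in each fold, $\hat\pi$ and $\hat\Sigma$ are consistent and
$$\|\hat P-P\|\big(\|\hat P-P\|+\|\hat\pi-\pi\|\big)=o_P(N^{-1/2}).$$

Any preliminary estimate of $P(X)$ can be replaced by a nearest point of $\mathcal K$, which at most doubles its error.

**Theorem 4.** *Under Assumptions 6 and 7, $\varphi-\psi$ is the efficient influence function of $\psi$ in $\mathcal M$, and*
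$$\sqrt N(\hat\psi-\psi)\to_D N\{0,\operatorname{Var}(\varphi)\}.$$
*The sample variance of $\hat\varphi$ is consistent for $\operatorname{Var}(\varphi)$.*

## 4 A Numerical Illustration

The following is an exact population calculation. Let $U$ be Bernoulli$(1/2)$, let $Y$ be binary, and set
$$g(z,U)=p(z)+0.1(2U-1),\qquad \eta_a(z,U)=0.2+0.1a+U\{0.2+t(z)\},$$
with $p=(0.2,0.3,0.4,0.5,0.6,0.7)$ and $t=(0.1,0,0.3,0.05,0.2,0.4)$. The treatment effect is $0.1$, and no pair of levels satisfies exclusion. We have
$$E(Y\mid Z)=0.3+0.1p+t/2,\qquad E(AY\mid Z)=0.3p+(p+0.1)(0.2+t)/2.$$

Between the first two levels, the standard Wald ratio is $-0.4$ and the MQIV modified Wald ratio is $31/60\approx0.52$.

Here $W=\operatorname{span}\{1,p,t,pt\}$. These four vectors remain independent when either $\{p^2,p^2t\}$ or $\{t^2,pt^2\}$ is appended, so (3) holds with $r=k=2$. Formula (4) gives $\mu(z,z')=0.3+0.1p(z)+t(z')/2$, and hence $\delta(z)=0.1$.

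## 5 Discussion

Under finite-rank selection, a generic direct effect of limited complexity can be separated from the treatment pathway without knowing the form of either. The restrictions are substantive. Logistic or threshold selection with a continuous confounder generally has full rank, and a model of higher rank can always reproduce the data. Precision can also be poor near configurations where (3) fails.

Three questions remain open. At exactly $L=L^*$ with $r\ge3$, we prove uniqueness only for $(r,k)=(3,2)$, and finiteness otherwise. We have not found the level threshold for incomplete $f$. Finally, we have not developed an estimator for the continuous setting of Theorem 3.

# Supplementary Material

## A Proofs of the Identification Results

### A.1 Preliminaries

A matrix of rational functions attains its maximal rank almost everywhere, so one example establishes a generic rank condition. We also use these standard facts (Bochnak, Coste & Roy, 1998):

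- **(S1)** A semialgebraic set has finitely many connected components. It is Lebesgue null if its dimension is below that of the ambient space.
- **(S2)** A semialgebraic map sends semialgebraic sets to semialgebraic sets and does not increase dimension. The dimension of its domain is at most that of its image plus the largest dimension of a fibre.
- **(S3)** If a smooth semialgebraic map has differential of rank below $\rho$ throughout a semialgebraic set, the image of that set has dimension below $\rho$.

Let $\mathcal V$ and $\mathcal L$ be the spaces of affine functions of $s\in\mathbb R^{r-1}$ and $t\in\mathbb R^{k-1}$. The biaffine functions form $\mathcal W=\mathcal V\otimes\mathcal L$.

**Lemma 1.** *There are a point $s^\circ$ and an affine map $f^\circ(s)$ with the following property. If $s(z)$ is uniformly close to $s^\circ$, and the coefficients of $f(\cdot,t(z))$ are uniformly close to those of $f^\circ$, then (2) is generated by a causal model satisfying Assumptions 1–3. Its $\eta_a$ depend on $z$ only through $t(z)$, and do so affinely if $f$ is biaffine.*

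*Proof.* Let $U$ be uniform on $\{1,\dots,r\}$ and $s^\circ=(1/2,0,\dots,0)$. Choose small functions $\omega_1,\dots,\omega_r$ that sum to zero and have the same span as $1,s_2,\dots,s_{r-1}$. Put $v_u=s_1+\omega_u$. Both $(v_u)$ and $(1-v_u)$ are bases of $\mathcal V$. Hence every $f$ affine in $s$ can be written uniquely as
$$f(s,t)=\frac1r\sum_u\big(v_u(s)\eta_{1u}(t),\ \{1-v_u(s)\}\eta_{0u}(t)\big),$$
where $\eta_{au}(t)$ depends linearly on $f(\cdot,t)$.

Define $f^\circ$ by setting every $\eta_{au}$ equal to the centre of a simplex spanned by $m+1$ affinely independent values of $h$. Near $(s^\circ,f^\circ)$, each $v_u\{s(z)\}$ lies in $(0,1)$ and each $\eta_{au}\{t(z)\}$ lies in that simplex. These specify treatment and outcome distributions given $U=u$, which we generate with independent noises. ∎

### A.2 Proof of Theorem 2

(a) By (2), $W$ lies in the span of the products $V\Lambda$, which has dimension at most $rk$. Since $\dim W=rk$, the two spaces coincide, $\dim V=r$, $\dim\Lambda=k$, and products of basis elements form a basis of $W$.

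Because $1,p\in V$, we have $\Lambda\subseteq\Lambda^*$, and equality follows from (3). Then $V\subseteq V^*$, and equality follows in the same way. By (2), $Q$ has an expansion of the form (4). Its coefficients are determined by setting $z'=z$.

(b) For almost every $\xi$, evaluation at the $\xi_z$ is injective on $\mathcal W$. An example is any configuration containing a product of affine bases of $\mathbb R^{r-1}$ and $\mathbb R^{k-1}$. With $f$ complete, $W$ is the image of $\mathcal W$ and has dimension $rk$.

The space $\Lambda^*$ is isomorphic to the kernel of $(w,w')\mapsto pw-w'$ on $W^2$. It has dimension at least $k$, with equality exactly when $\dim(W+pW)=(2r-1)k$. Consider the curve
$$\sigma(u)=(u,u^3,u^5,\dots,u^{2r-3}).\tag{5}$$
Composition with $\sigma$ maps $\mathcal V+s_1\mathcal V$ bijectively onto the polynomials of degree at most $2r-2$. The product of $2r-1$ points of this curve with an affine basis of $\mathbb R^{k-1}$ therefore attains the required dimension. So $\Lambda^*=\Lambda$ almost everywhere.

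If $k=1$, then $V^*=W$ and we are done. For $k\ge2$, consider the linear system
$$t_jw=w_j\ \text{ at every }\xi_z,\qquad j=1,\dots,k-1,$$
in unknowns $w,w_j\in\mathcal W$. Each $w\in\mathcal V$ gives a solution, and we need an example with no others.

Take the product of an affine basis of $\mathbb R^{r-1}$ with $k+1$ points $t=(u,u^2,\dots,u^{k-1})$. It has $r(k+1)\le(2r-1)k$ points. At each chosen $s$, $w$ is a polynomial in $u$ of some degree $i\le k-1$. If $i\ge1$, then $u^{k-i}w$ has degree $k$, and cannot agree with a polynomial of lower degree at $k+1$ points. Thus $w\in\mathcal V$. Adding levels preserves each of these examples. ∎

### A.3 An Infinitesimal Rigidity Lemma

Let $r,k\ge2$. Call a linear map $D:\mathcal W\to\mathcal W$ *tangent at* $(s,t)$ if
$$D(v\otimes\lambda)(s,t)=0\quad\text{whenever }v(s)=\lambda(t)=0.$$
Maps of the form $B\otimes I+I\otimes C$ are tangent everywhere. Those with $B1=Bs_1=0$ and $C1=0$ form a space $\mathfrak g$ of dimension
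$$\gamma=r(r-2)+k(k-1).$$

**Lemma 2.** *Let $L\ge(r+1)(k+1)-2$. For almost every $\xi$, any $D$ that is tangent at all $\xi_z$ and satisfies $D1=Ds_1=0$ belongs to $\mathfrak g$.*

*Proof.* The conditions on $D$ are linear with coefficients polynomial in $\xi$, and $\mathfrak g$ always satisfies them. It therefore suffices to give one configuration with $(r+1)(k+1)-2=(k-1)(r+1)+2r$ points.

Say that a linear map $E:\mathcal V\to\mathcal V$ *fixes* $s$ if $v(s)=0$ implies $(Ev)(s)=0$. Equivalently,
$$(Ev)(s)=(E1)(s)\,v(s)\quad\text{for all }v\in\mathcal V,\tag{6}$$
so evaluation at $s$ is an eigenvector of the transpose of $E$. If $E$ fixes $r+1$ points of which any $r$ are affinely independent, then $E$ is scalar.

*The configuration.* Choose such points $a_0,\dots,a_r$. Include all $(a_i,e_j)$, where $e_1,\dots,e_{k-1}$ are the unit vectors of $\mathbb R^{k-1}$. With $\sigma$ as in (5), also include
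$$(\sigma(u),0)\ \ \text{for }1\le u\le r,\qquad\big(\sigma(u),(1/k,\dots,1/k)\big)\ \ \text{for }r<u\le2r.$$
Put $y_u=0$ in the first group and $y_u=1$ in the second. Within each group the points $\sigma(u)$ are affinely independent, by Descartes' rule of signs. No nonzero member of $\mathcal V+s_1\mathcal V$ vanishes at all $2r$ of them, by the degree bound following (5).

*Step 1: reduction.* Use the basis $\ell_0=1-\sum_jt_j$ and $\ell_j=t_j$ of $\mathcal L$, and write $D(v\otimes\ell_i)=\sum_jD_{ji}v\otimes\ell_j$. For $j\ge1$ and $i\ne j$, tangency at $(a_0,e_j),\dots,(a_r,e_j)$ makes $D_{ji}$ scalar. Taking $B=D_{00}$, we can write $D=B\otimes I+I\otimes C+D'$, where
$$D'(v\otimes\ell_0)=0,\qquad D'(v\otimes\ell_j)=M_jv\otimes\ell_0+N_jv\otimes\ell_j\quad(j\ge1).$$
The map $D'$ is also tangent at every point. At the last $2r$ points, use $\lambda=\ell_j-y_u\ell_0$. Since $\ell_0\ne0$ there,
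$$M_j+y_uN_j\ \text{ fixes }\sigma(u).\tag{7}$$

*Step 2: the propensity score.* Define $\langle E\rangle=Es_1-s_1E1\in\mathcal V+s_1\mathcal V$. By (6) and (7),
$$\langle M_j\rangle+y_u\langle N_j\rangle\ \text{ vanishes at }\sigma(u).\tag{8}$$
For $v\in\{1,s_1\}$ we have $D(v\otimes\sum_{j\ge0}\ell_j)=0$. Comparing the coefficients of $\ell_0$ and $\ell_j$ shows that $N_j-\sum_iM_i$ multiplies $1$ and $s_1$ by the same scalar. Hence $\langle N_j\rangle=\Gamma$ for all $j$, where $\Gamma=\sum_i\langle M_i\rangle$.

Summing (8) over $j$ gives $\{1+(k-1)y_u\}\Gamma(\sigma(u))=0$ for all $u$, so $\Gamma=0$. Then (8) gives $\langle M_j\rangle=0$ as well.

*Step 3: conclusion.* If $\langle E\rangle=0$, then $s_1E1$ is affine, so $E1$ is constant. Moving scalars into $C$, we may assume $M_j1=N_j1=0$. Now (6) and (7) say that $(M_j+y_uN_j)v$ vanishes at $\sigma(u)$ for every $v$. The first group gives $M_j=0$, and the second gives $N_j=0$.

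Thus $D=B\otimes I+I\otimes C$. Since $D1=0$, the functions $B1$ and $C1$ are opposite constants, which we may take to be zero. Then $Ds_1=0$ gives $Bs_1=0$. ∎

### A.4 Proof of Theorem 1

Suppose first that $L\ge rk$. Let $W(\xi)\subseteq\mathbb R^L$ be the image of $\mathcal W$ under evaluation at $\xi$. Let $\Xi$ be the open set, of full measure, on which $\dim W(\xi)=rk$. Representing subspaces by orthogonal projections gives a smooth rational map on $\Xi$,
$$\Phi(\xi)=(p,W(\xi)).$$

Let $G$ be the group of pairs of invertible affine maps of $s$ and of $t$ that preserve $s_1$. It has dimension $\gamma$, acts freely on $\Xi$, and preserves $\Phi$. Its orbits are the sets of configurations with the same $(p,V,\Lambda)$. Let $\rho$ be the maximal rank of $d\Phi$, and call $\xi$ *regular* if it attains that rank.

If $\xi\in\Xi$ and $f$ is complete, then $W=W(\xi)$. Any competing model has $W(\xi')\supseteq W$, so $\xi'\in\Xi$ and $\Phi(\xi')=\Phi(\xi)$. As in A.2, the orbit of $\xi'$ and $P$ together determine $Q$. For (b) and (c) it therefore suffices to count orbits in a fibre of $\Phi$.

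**Part (b).** For $r=2$, Theorem 2 applies. Let $r\ge3$ and $\dot\xi\in\ker d\Phi$. Then $\dot p=0$, and for each $w\in\mathcal W$ the vector $(dw(\xi_z)\dot\xi_z)_z$ lies in $W(\xi)$. Hence there is a unique linear map $D$ with
$$(Dw)(\xi_z)=dw(\xi_z)\dot\xi_z\quad\text{for all }w,z.$$
It satisfies $D1=Ds_1=0$, and the product rule makes it tangent at every $\xi_z$. The map $\dot\xi\mapsto D$ is injective. By Lemma 2, $\dim\ker d\Phi\le\gamma$ almost everywhere. The group action gives the reverse inequality, so $\rho=\dim\Xi-\gamma$.

By (S3), the image of the nonregular points has dimension below $\rho$. By the constant rank theorem, its preimage meets the regular set in a null set. For almost every $\xi$, the entire fibre therefore consists of regular points and is a manifold of dimension $\gamma$. Each orbit in the fibre is open in it, and so is a union of connected components. By (S1), there are finitely many orbits.

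**Part (c).** Theorem 2 covers $L\ge(2r-1)k$, so let $r\ge3$ and $L-1\ge L^*$. Fix $\xi^-=(\xi_1,\dots,\xi_{L-1})$ whose fibre has finitely many orbits. Choose representatives $\xi^{(0)}=\xi^-,\xi^{(1)},\dots,\xi^{(n)}$. Each defines an invertible linear map $R_i$ of $\mathcal W$ by
$$w(\xi^{(i)}_z)=(R_iw)(\xi_z),\qquad z<L.$$
These satisfy $R_i1=1$, $R_is_1=s_1$ and $R_0=I$.

Let $\xi'$ lie in the fibre of $(\xi^-,\xi_L)$. After applying an element of $G$, its first $L-1$ points equal some $\xi^{(i)}$. A member of $W(\xi)$ is determined by its first $L-1$ entries, so $w(\xi'_L)=(R_iw)(\xi_L)$ for all $w$. In particular,
$$R_i(v\lambda)=(R_iv)(R_i\lambda)\ \text{ at }\xi_L,\qquad v\in\mathcal V,\ \lambda\in\mathcal L.\tag{9}$$

Suppose these polynomial equations hold identically in $\xi_L$. Taking $v=s_1$ gives $s_1R_i\lambda\in\mathcal W$, which forces $R_i\lambda\in\mathcal L$. Thus $R_i\mathcal L=\mathcal L$. Then $(R_iv)\mathcal L\subseteq\mathcal W$, which forces $R_iv\in\mathcal V$. So $R_i$ is induced by an element of $G$, and $i=0$.

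For each $i\ne0$, (9) therefore holds only on a null set of $\xi_L$. Outside these finitely many sets, $i=0$ and $\xi'_L=\xi_L$. The set of configurations with more than one orbit in their fibre is semialgebraic, hence measurable, and Fubini's theorem shows that it is null.

**Part (a), $rk\le L<L^*$.** The pairs $(p,W)$ with $p$ nonconstant, $1,p\in W$ and $\dim W=rk$ form a manifold of dimension $L+(rk-2)(L-rk)$. Since $\dim\Xi=(r+k-2)L$, expansion gives
$$\dim\Xi-\rho-\gamma\ \ge\ (k-1)\Big[(r-1)\{(r+1)(k+1)-2-L\}-1\Big].$$
The right side is positive exactly when $L<L^*$. Near a regular point, the fibre thus has larger dimension than the orbit.

Define $c_{zz'}(\xi)\in W(\xi)$ by
$$\sum_jc_{zz'}(\xi)_j\,w(\xi_j)=w\{s(z),t(z')\}\quad\text{for all }w\in\mathcal W.$$
This vector is rational in $\xi$, and $c_{zz}$ is constant on fibres. Together, the vectors $c_{zz'}$ and $W(\xi)$ determine $V$ and $\Lambda$, by varying $z$ or $z'$ on the right side.

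Suppose that, for some $z\ne z'$, $dc_{zz'}$ vanishes on $\ker d\Phi$ for a set of $\xi$ of positive measure. All minors of order $\rho+1$ of $d(\Phi,c_{zz'})$ then vanish identically. By symmetry among levels, the same is true for every pair. Hence $V$ and $\Lambda$ are locally constant on fibres near regular points. Each such fibre lies locally in one orbit, a contradiction.

For almost every $\xi$, there is therefore a curve $\xi^\epsilon$ in its fibre along which $c_{zz'}$ has a nonzero derivative $\dot c\in W(\xi)$. Define $f^\epsilon$ by $f^\epsilon(\xi^\epsilon_j)=f(\xi_j)$ for all $j$. For interior $(\xi,f)$ and small $\epsilon$, these coordinates come from causal models with the same $P$. Let $f_*$ be the sum of the two components of $f$ that give $\mu$. The derivative of $\mu(z,z')$ along the curve is $\sum_j\dot c_jf_*(\xi_j)$, which is nonzero for almost every $f$.

**Part (a), $L<rk$.** The evaluations at $\xi_1,\dots,\xi_L$ and at $(s(z),t(z'))$ are linearly independent on $\mathcal W$ for almost every $\xi$. For an example, make them distinct points in a product of affine bases. Some $w\in\mathcal W$ therefore vanishes at every $\xi_j$ but not at $(s(z),t(z'))$. Adding $\epsilon w$ to the first component of $f$ preserves $P$ and changes $\mu(z,z')$. ∎

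### A.5 Proof of Theorem 3

(a) Fix $z_0\in\mathcal Z$. Suppose a competing model has index $t'$, and that some $v$ satisfies $dt'(z_0)v=0$ and $dt(z_0)v\ne0$. Choose a set $I$ of $d$ coordinates for which $\partial t'/\partial z_I$ is invertible at $z_0$. The implicit function theorem gives a curve in a level set of $t'$,
$$\zeta(\tau)=z_0+\tau v+\tau^2v_2+\dots+\tau^Jv_J+o(\tau^J),$$
with $v_2,\dots,v_J$ supported on $I$. Its jet $(v,v_2,\dots,v_J)$ ranges over a semialgebraic set of dimension at most $q+d(J-1)$.

By (2) for the competing model, $P\circ\zeta$ lies in an affine space of dimension at most $r-1$. Hence the $(2m+1)\times J$ matrix $\Delta$ of its first $J$ derivatives at zero has rank at most $r-1$. Such matrices form a variety of codimension
$$(2m+2-r)(J-r+1)\ \ge\ (d+1)(J-r+1)\ >\ q+d(J-1).\tag{10}$$

Now compute $\Delta$ from the perturbed true coordinates. It is polynomial in the jet. It is also affine in $(\alpha,\beta)$, because $f$ is affine in $s_1$.

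For each jet with $dt(z_0)v\ne0$, this affine map is onto. Indeed, some $t_j$ has nonzero derivative along $\zeta$. The powers $\{t_j-t_j(z_0)\}^i$, $1\le i\le J$, therefore let $\beta$ set the last $2m$ rows freely without changing the first. Powers of a linear function of $z-z_0$ that is nonzero on $v$ let $\alpha$ set the first row freely.

For each jet, the perturbations with $\operatorname{rank}\Delta\le r-1$ thus have codimension at least the left side of (10). By (S2) and (10), their union over all jets and all $I$ is a null set. This set does not depend on the competing model.

Discard these null sets for a countable dense set of points $z_0$. For every remaining perturbation and every competitor, $\ker dt'\subseteq\ker dt$ at those points. Both kernels have dimension $q-d$ and vary continuously, so they agree everywhere. The leaves therefore coincide.

(b) Here $2m+1\le r-1+d$. Choose a biaffine $f$ near the map $f^\circ$ of Lemma 1 such that $dF$ is onto at $(s^\circ,0)$. Let $S$ be a complement of its kernel there. On a small ball about zero, take $t(z)=(z_1,\dots,z_d)$ and $s(z)=s^\circ+(z_{d+1},0,\dots,0)$.

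Apply any small perturbation, and denote the result by $\xi(z)$ and $F$. Let $e$ be the unit vector in the $t_1$ direction, and put
$$F_\epsilon(s,t)=F(s,t)-\epsilon\{s_1-p(0)\}\,\partial_eF\{\xi(0)\}.$$
By the implicit function theorem, the equation
$$F_\epsilon\big[\xi(z)+\epsilon\{p(z)-p(0)\}e+\chi\big]=F\{\xi(z)\}$$
has a unique small smooth solution $\chi\in S$ for all $(z,\epsilon,\alpha,\beta)$ in a fixed neighbourhood of zero. At $z=0$ the solution is $\chi=0$. Differentiating there, the two terms in $\epsilon$ cancel, so $d_z\chi=0$.

The bracketed expression and $F_\epsilon$ are new coordinates with the same $P$. By Lemma 1, both sets of coordinates come from causal models. The new index has differential $dt+\epsilon e\,dp$ at zero. For $\epsilon\ne0$ this does not annihilate the direction $z_{d+1}$, whereas $dt$ does. The leaves differ.

(c) Suppose the kernels of $dt$ and $dt'$ differ at some point. Use $(t,t',w)$ as coordinates on a small box around it. Let $E(\tau)$ and $E'(\tau')$ be the spans of $\tilde P=(1,P)$ on the slices $t=\tau$ and $t'=\tau'$. Each has dimension at most $r$.

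Choose $\tau_0$ maximizing $\dim E(\tau)$, and a basis $\tilde P(\tau_0,\tau'_i,w_i)$ of $E(\tau_0)$. For $\tau$ near $\tau_0$, the vectors $\tilde P(\tau,\tau'_i,w_i)$ remain independent, so by maximality they span $E(\tau)$. Hence
$$E(\tau)\subseteq\sum_iE'(\tau'_i),$$
a fixed space of dimension at most $r^2$. This contradicts the hypothesis. ∎

### A.6 Proof of Corollary 1

The numerator of $\delta(z)$ is
$$E\{(A^{z_1}-A^{z_0})(Y^{1,z}-Y^{0,z})\}=E\big[\{g(z_1,U)-g(z_0,U)\}\,E(Y^{1,z}-Y^{0,z}\mid U)\big].$$
The left side gives the complier statement, and the right side gives the null statement. Under additive selection, the difference in $g$ is constant. Under multiplicative selection, its ratio to $p(z_1)-p(z_0)$ is $g_U(U)/E\,g_U(U)$. This is the density of $U$ given $(A=1,Z=z)$ with respect to its marginal law. ∎

## B Proof of the Efficient Influence Function

We first show that $\mathcal R$ is a manifold. Fix $P_0\in\mathcal R$. Normalize the coordinates by prescribing $s_2,\dots,s_{r-1}$ at $r$ levels where the $s(z)$ are affinely independent, and $t$ at $k$ levels where the $t(z)$ are affinely independent.

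Condition (3) is open in the coordinates, because it asks that the matrices in A.2 have maximal rank. After fixing nonvanishing minors, Cramer's rule expresses bases of $W$, $\Lambda^*$ and $V^*$ as rational functions of $P$. The same then holds for the normalized coordinates. These functions are defined on an ambient neighbourhood of $P_0$. They give a smooth left inverse of the parametrization, which is also a right inverse on $\mathcal R$ near $P_0$. Thus $\mathcal R$ is an embedded manifold and $Q$ is smooth on it.

Along a regular submodel of $\mathcal M$ with bounded score $S$, the derivative $\dot P(X)$ is tangent to $\mathcal R$, and $\dot P_z=E\{(H-P_z)S\mid Z=z,X\}$. Since $T^\top b=T^\top\nu$,
$$\dot\psi=E\{(\Psi_Z-\psi)S\}+E(\nu^\top\dot P)=E\{(\Psi_Z-\psi)S\}+E(b^\top\dot P)=E\{(\varphi-\psi)S\}.$$
So $\varphi-\psi$ is an influence function.

The vector $\Omega b$ is bounded and tangent to $\mathcal R$. For small $\epsilon$, let $P^\epsilon(X)$ be the nearest point of $\mathcal R$ to $P(X)+\epsilon\Omega b$. Multiply the observed density by
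$$\{1+\epsilon(\Psi_Z-\psi)\}\big\{1+(P_Z^\epsilon-P_Z)^\top\Sigma_Z^{-1}(H-P_Z)\big\}.$$
By Assumption 6 this gives a probability law for small $\epsilon$. Its conditional means are $P^\epsilon(X)$, so it lies in $\mathcal M$. Its score at zero is $\varphi-\psi$. An influence function that is itself a score is efficient. ∎

## C Proof of Asymptotic Normality

Condition on the training sample for one fold. Under Assumption 6, $\varphi$ is a bounded Lipschitz function of $(P,\pi,\Sigma)$, so $\|\hat\varphi-\varphi\|=o_P(1)$. By Chebyshev's inequality, the centred fold average of $\hat\varphi-\varphi$ is $o_P(N^{-1/2})$.

Given $X$, the bias is
$$\sum_z\pi_z\{\Psi_z(\hat P)-\Psi_z(P)\}+\sum_z\frac{\pi_z}{\hat\pi_z}\,\hat b_z^\top(P_z-\hat P_z).$$
Replacing $\pi$ by $\hat\pi$ changes this by $O(|\hat\pi-\pi||\hat P-P|)$. A Taylor expansion then leaves
$$(\hat b-\hat\nu)^\top(P-\hat P)+O(|\hat P-P|^2).$$

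The bounded vector $\hat b-\hat\nu$ is normal to $\mathcal R$ at $\hat P$. Both $P$ and $\hat P$ lie in the compact set $\mathcal K$, so the normal component of their difference is $O(|\hat P-P|^2)$. By the Cauchy–Schwarz inequality and Assumption 7, the integrated bias is $o_P(N^{-1/2})$.

Summing over folds gives $\hat\psi=N^{-1}\sum_i\varphi_i+o_P(N^{-1/2})$, and the central limit theorem applies. Consistency of the sample variance follows from the boundedness and $L^2$ convergence of $\hat\varphi$. ∎
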